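# Almost Sure Convergence of Two Time-Scale Stochastic Approximation Algorithms: Complete Lyapunov Functions and Exact Limit Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two time-scale stochastic approximation algorithms are studied under Kushner–Clark noise, without assuming that the fast ODE has a unique or a stable equilibrium. Almost sure convergence of bounded trajectories is derived from one Lyapunov function of both the slow and the fast state. The condition is also necessary: on each compact set, every locally Lipschitz system has a smooth function of this kind that identifies exactly the possible limit points. The result contains Tadić's convergence theorem for this noise class and covers multiple equilibria, bifurcations and oscillations of the fast dynamics. The proof rests on a chain rule along parameter-dependent critical sets, and the order of differentiability it requires is optimal. Applications are given to controlled Markov noise and to nonconvex gradient search with two step sizes.**

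***Index Terms*— Two time-scale stochastic approximation, almost sure convergence, converse Lyapunov theorems, Morse–Sard theorem, controlled Markov chains.**

## I. Introduction

This paper determines where the bounded trajectories of a two time-scale stochastic approximation algorithm can accumulate when only the Kushner–Clark condition is imposed on the noise. Such an algorithm couples two recursions whose step sizes have a vanishing ratio. Actor-critic learning [1] is a standard example.

The usual analysis, due to Borkar [2], replaces the fast state by the globally stable equilibrium of its ODE. Tadić [3] retained that hypothesis, admitted Kushner–Clark noise, and required only a Lyapunov function, with a condition on its values, for the reduced slow ODE. He suggested that his stability conditions were probably the weakest of Lyapunov type. Later work treats controlled Markov noise [4], set-valued drifts and fast attractors [5], and hybrid inclusions [6]. The papers [7], [8] also establish boundedness, for a unique stable fast equilibrium.

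The closest result for arbitrary fast dynamics is that of Borkar [9]. As in the deterministic theory of Artstein and Vigodner [10], the slow state follows a differential inclusion, obtained by averaging its drift over all invariant measures of the fast ODE. This inclusion does not record which branch the fast state occupies. It can therefore have limit sets that the algorithm cannot have.

Here the fast state is kept in the Lyapunov function. Theorem 1 proves convergence under the step-size and noise conditions of [3, Theorem 1], with both of its stability hypotheses replaced by conditions on this joint function. Theorem 2 shows that the new conditions are necessary and describes the maximal limit sets. Together they give the weakest possible condition on the dynamics for this noise class. As in [3], the results concern bounded trajectories; boundedness itself is not addressed.

## II. Algorithms with Additive State-Dependent Noise

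Consider the recursions

$$x_{n+1}=x_n+\alpha_{n+1}\big(f(x_n,y_n)+u_{n+1}\big),\quad n\ge0,\tag{1}$$

$$y_{n+1}=y_n+\beta_{n+1}\big(g(x_n,y_n)+v_{n+1}\big),\quad n\ge0.\tag{2}$$

The maps $f:R^{p+q}\to R^p$ and $g:R^{p+q}\to R^q$ are locally Lipschitz, and the step sizes are positive reals. The random vectors $u_n,v_n$ may depend on the states in any way. Write

$$z_n=(x_n,y_n),\qquad s_n=\sum_{i=1}^n\alpha_i,\qquad t_n=\sum_{i=1}^n\beta_i.$$

We call $s_n$ the slow time and $t_n$ the fast time. The *fast flow* $\varphi_t$ is the flow of $\dot x=0$, $\dot y=g(x,y)$.

Let $K\subset R^{p+q}$ be compact. The assumptions are as follows.

**A1:** $\beta_n\to0$, $\alpha_n/\beta_n\to0$ and $\sum_n\alpha_n=\infty$.

**A2:** For every $T>0$, w.p.1 on $\{\sup_n\|z_n\|<\infty\}$,

$$\max_{j\ge n:\,s_j-s_n\le T}\Big\|\sum_{i=n+1}^j\alpha_iu_i\Big\|\to0,\qquad \max_{j\ge n:\,t_j-t_n\le T}\Big\|\sum_{i=n+1}^j\beta_iv_i\Big\|\to0.\tag{3}$$

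**A3:** $W:R^{p+q}\to R$ is of class $C^1$, and $\nabla_yW$ is of class $C^{q-1}$. At every point of $K$ where $\nabla_yW\ne0$, one has $\nabla_yW\cdot g<0$.

Let $Z=\{z\in K:\nabla_yW(z)=0\}$. A *cell* is a connected component of $Z\cap(\{x\}\times R^q)$ for some $x$. For a probability measure $\mu$ on a cell, put

$$D(\mu)=\int\nabla_xW\,d\mu\ \cdot\int f\,d\mu.\tag{4}$$

Two regimes are treated together:

- In the *general regime*, the step sizes need only satisfy A1. Every probability measure on a cell is called admissible.
- In the *monotone regime*, $\alpha_n/\beta_n$ is also nonincreasing. Only the measures invariant under the fast flow are called admissible.

Let $E_*$ be the union of the cells that carry an admissible measure with $D(\mu)\ge0$.

**A4:** $W(E_*)\cap W(K\setminus E_*)$ has empty interior.

A1 and A2 follow from the assumptions with the same labels in [3]. A3 says that the fast motion lowers $W$ outside the cells. Within a cell, $D(\mu)$ is the rate of change of $W$ caused by the slow motion. When the cells are single points, the general regime gives simply

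$$E_*=\{z\in K:\nabla_yW(z)=0,\ \nabla_xW(z)\cdot f(z)\ge0\}.$$

A4 is the analogue of condition A4(iii) of [3]. The set $E_*$ need not be stable or attracting.

A *run* is a bounded deterministic solution of (1), (2) that satisfies (3) for every $T$. Under A2, almost every bounded sample path is a run. The limit set of a run is compact, and it is connected because $z_{n+1}-z_n\to0$.

The main results are the following two theorems.

**Theorem 1:** *Let A1–A4 hold, in either regime. Then, w.p.1 on $\{d(z_n,K)\to0\}$, all limit points of $\{z_n\}$ lie in $E_*$. If $W(E_*)$ has empty interior, then $W(z_n)$ also converges w.p.1 on this event.*

**Theorem 2:** *Let $f,g$ be arbitrary locally Lipschitz maps and let $K$ be compact. In each regime there is a function $W\in C^\infty$, depending only on $f,g,K$ and the regime, that satisfies A3, A4 and has the following property.*

*(i) In the monotone regime, for every choice of step sizes in that regime, each connected component of $E_*$ is the limit set of a run.*

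*(ii) In the general regime, let $\beta_n\to0$ and $\sum_n\beta_n=\infty$. Each connected component of $E_*$ is then the limit set of a run, for some $\{\alpha_n\}$ satisfying A1.*

The proofs are in Appendices I and II. Combining the theorems gives the exact criterion.

**Corollary 1:** *Let $E$ be closed, and fix step sizes in the monotone regime. The following are equivalent:*

*(a) Every run with $d(z_n,K)\to0$ has all its limit points in $E$.*

*(b) Some $W$ satisfies A3, A4 and $E_*\subset E$.*

*The equivalence also holds in the general regime if (a) is required for all step sizes satisfying A1.*

In particular, the possible limit points are the same for all step sizes with a monotone ratio. To treat all bounded trajectories, let $K$ range over closed balls of integer radius.

Theorem 1 contains [3, Theorem 1]. There, the fast ODE has a globally asymptotically stable equilibrium $\psi(x)$, with $\psi$ locally Lipschitz, and the ODE $\dot x=f(x,\psi(x))$ has a strict Lyapunov function $U$. The limit set of a run is compact and invariant under the fast flow, by (6) below, so it lies in the graph of $\psi$. Let $K$ be this graph over a closed ball, and let $W(x,y)=U(x)$. Then A3 holds trivially, the cells are points, and $E_*$ consists of the points of $K$ with $f(x,\psi(x))=0$. A4 follows from A4(iii) of [3]. Theorem 2 of [3], which dispenses with A4(iii) for a narrower noise class and exponentially stable fast dynamics, is not superseded.

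More generally, choosing $W$ independent of $y$ in the monotone regime gives the Lyapunov test for the inclusion of [9]. Dependence on $y$ gives strictly more. For example, let

$$f=y-x,\qquad g=x+y-y^3,\qquad W=\tfrac14y^4-\tfrac12y^2-xy+\tfrac12x^2.$$

For $|x|<2/(3\sqrt3)$, the drift $f$ has opposite signs at the two stable fast equilibria. Every such $x$ is thus an equilibrium of the inclusion. However, $(f,g)=-\nabla W$ and the cells are points. Theorem 1 shows that every run converges to $(0,0)$ or $\pm(\sqrt2,\sqrt2)$.

The differentiability in A3 cannot be reduced by one order. For $q\ge2$, Whitney [11] constructed $A\in C^{q-1}(R^q)$ that is nonconstant on an arc of critical points. Let $\eta$ be a continuous $2\pi$-periodic curve running back and forth along this arc, and put $m=A\circ\eta$. Choose a smooth $2\pi$-periodic $a$ with $\int_0^{2\pi}a'm<0$, and then a smooth $2\pi$-periodic $b$ with $a'm+b'<0$. Take $p=2$, $g=0$, and let $f$ be the unit-speed rotation field. With $\theta$ the polar angle of $x$, set

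$$K=\{(\cos\theta,\sin\theta,\eta(\theta)):\theta\in R\},\qquad W=a(\theta)A(y)+b(\theta)\ \text{ near }K.$$

Then $Z=K$ and $E_*=\emptyset$. Yet $z_n=(\cos s_n,\sin s_n,\eta(s_n))$ is a run with limit set $K$.

For one time scale, the counterpart of Theorems 1 and 2 is the description of limit sets by Benaïm and Hirsch [12], combined with Conley's complete Lyapunov functions [13]. Joint Lyapunov functions are classical when the fast equilibrium is unique [14], and Conley [15] used averages over fast recurrent sets in singular perturbation problems. Lemma 3 below adapts Morse's decomposition of a critical set [16]. A relative of the chain rule in Lemma 4 was proved for definable functions by Pauwels [17]. Building Lyapunov functions from reachable sets, as in Appendix II, follows the approach of [13], [18].

Necessity in Corollary 1 refers to the whole noise class A2. A particular random noise may avoid some components of $E_*$.

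## III. Algorithms with State-Dependent Non-Additive Noise

Theorem 1 applies to any noise model for which A2 can be checked. Consider

$$x_{n+1}=x_n+\alpha_{n+1}F(z_n,\xi_{n+1}),\qquad y_{n+1}=y_n+\beta_{n+1}G(z_n,\xi_{n+1}),\tag{5}$$

where $H=(F,G)$ is measurable and, given the past, $\xi_{n+1}$ has law $\Pi(z_n,\xi_n,\cdot)$. Put $h=(f,g)$, and write $\Pi\tilde H(z,\xi)=\int\tilde H(z,\xi')\Pi(z,\xi,d\xi')$.

**B1:** $\alpha_n=n^{-a}$ and $\beta_n=n^{-b}$, where $0<b<a\le1$.

**B2:** There is a measurable $\tilde H$ with $H-h=\tilde H-\Pi\tilde H$. For $z$ in any ball, $\tilde H$ is bounded and $\Pi\tilde H$ is Lipschitz in $z$, uniformly in $\xi$.

B2 is a bounded form of the Poisson equation hypothesis of [19]. B1 does not require square summability.

**Theorem 3:** *Let B1 and B2 hold, and let A3 and A4 hold in the monotone regime. Then the conclusions of Theorem 1 hold for (5).*

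*Proof:* Stop the process when it leaves a fixed ball. The noise $H(z_n,\xi_{n+1})-h(z_n)$ equals

$$\begin{aligned}&[\tilde H(z_n,\xi_{n+1})-\Pi\tilde H(z_n,\xi_n)]\\&+[\Pi\tilde H(z_n,\xi_n)-\Pi\tilde H(z_{n+1},\xi_{n+1})]\\&+[\Pi\tilde H(z_{n+1},\xi_{n+1})-\Pi\tilde H(z_n,\xi_{n+1})].\end{aligned}$$

Consider a window in (3) with weights $i^{-c}$, where $c\in\{a,b\}$. The squared weights sum to at most $Tn^{-c}$. The first bracket is a bounded martingale difference, so it contributes $O(n^{-c/3})$ w.p.1, by the maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma. The second contributes $O(n^{-c})$ by summation by parts. The third contributes $O(\beta_n)$. Taking a countable union over balls proves A2. ∎

## IV. Gradient Search with Two Step Sizes

Suppose that two blocks of parameters of an objective $J$ are updated at different rates, so that $f=-\nabla_xJ$ and $g=-\nabla_yJ$. No convexity, nondegeneracy or definability is assumed.

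**C1:** $J$ is of class $C^{2p+q(p+1)}$.

For a critical point $y$ of $J(x,\cdot)$, let $C(x,y)$ be its connected component in the critical set of $J(x,\cdot)$.

**Theorem 4:** *Let A1, A2 and C1 hold. Then, w.p.1 on $\{\sup_n\|z_n\|<\infty\}$, the values $J(z_n)$ converge and every limit point $(x,y)$ satisfies*

$$\nabla_yJ(x,y)=0,\qquad 0\in\operatorname{conv}\{\nabla_xJ(x,y'):y'\in C(x,y)\}.$$

*In particular, $\nabla J(z_n)\to0$ if the critical set of each $J(x,\cdot)$ is totally disconnected.*

*Proof:* Use the general regime, with $K$ a ball and $W=J$. A3 holds and $D(\mu)=-\|\int\nabla_xJ\,d\mu\|^2$. By Carathéodory's theorem, a cell in $E_*$ contains points $(x,y^0),\dots,(x,y^p)$ with $\sum_i\lambda_i\nabla_xJ(x,y^i)=0$ for some probability vector $\lambda$. By the Morse–Sard theorem, recalled in Appendix I, $J$ is constant on the cell.

This constant is therefore a critical value of

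$$(x,y^0,\dots,y^p,\lambda)\mapsto\sum_i\lambda_iJ(x,y^i)$$

on the affine space $\sum_i\lambda_i=1$. This lifting is borrowed from [20]. The space has dimension $2p+q(p+1)$, so $J(E_*)$ is a null set. Theorem 1 applies. ∎

The convex hull cannot be omitted. Take $J=xy$ and step sizes in the monotone regime. Put $x_n=0$ and $y_n=\sin\theta_n$, where $\theta_n=\sum_{i\le n}\sqrt{\alpha_i\beta_i}$. Then $v_n\to0$ and

$$\alpha_nu_n=\sqrt{\alpha_n/\beta_n}\,(\cos\theta_{n-1}-\cos\theta_n)+o(\alpha_n).$$

Summation by parts gives (3). The limit set is $\{0\}\times[-1,1]$, although only the origin is critical. This also explains why (4) involves measures on cells.

## Appendix I: Proof of Theorem 1

Two classical results are used.

- *Morse–Sard theorem* [16]: the critical values of a real $C^d$ function on $R^d$ form a Lebesgue null set. Such a function is therefore constant on every connected set of critical points.
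- *Invariance criterion* [21]: a compactly supported probability measure $\mu$ is invariant under the fast flow if and only if $\int\nabla_y\chi\cdot g\,d\mu=0$ for all smooth $\chi$.

Fix a run with limit set $L\subset K$. By changing $f,g$ outside a large ball, assume that they are bounded and globally Lipschitz. A bounded interval of fast time has slow length $o(1)$. Hence (3) and Gronwall's inequality give, for every $T$,

$$\max_{j\ge n:\,t_j-t_n\le T}\|z_j-\varphi_{t_j-t_n}(z_n)\|\to0.\tag{6}$$

In particular, $\varphi_t(L)=L$ for all $t$.

**Lemma 1:** *If $n_k<m_k$, $n_k\to\infty$ and $s_{m_k}-s_{n_k}\to0$, then $\limsup_k[W(z_{m_k})-W(z_{n_k})]\le0$.*

*Proof:* Otherwise, along a subsequence, $x_{n_k}\to x$ and $W(z_{n_k})<c<c'<W(z_{m_k})$. By the Morse–Sard theorem, $c$ can be chosen not to be a critical value of $W(x,\cdot)$.

Let $j_k$ be the last index in $[n_k,m_k)$ with $W(z_{j_k})\le c$. Along a further subsequence, $z_{j_k}\to z\in K$ with $W(z)=c$. By (3), the first component of $z$ is $x$. Thus $\nabla_yW(z)\ne0$, and A3 gives $\tau>0$ with $W(\varphi_t(z))<c$ for $0<t\le\tau$.

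By (6), for large $k$ we have $W(z_j)<c'$ whenever $0\le t_j-t_{j_k}\le\tau$, and $W(z_j)<c$ at the last such index. This index lies strictly between $j_k$ and $m_k$, a contradiction. ∎

**Lemma 2:** *Every sequence $n_k\to\infty$ has a subsequence along which the sets $\{(s_n-s_{n_k},z_n):n\ge0\}$ converge, in the Kuratowski sense, to a closed set $\Gamma\subset R\times L$ with the following properties.*

*(i) There is a Lipschitz curve $x(\cdot)$ such that each section $\Gamma_s$ is a nonempty compact connected subset of $\{x(s)\}\times R^q$. Moreover, $\varphi_t(\Gamma_s)\subset\Gamma_s$ for $t\ge0$.*

*(ii) For almost every $s$, there is a probability measure $\mu_s$ on $\Gamma_s$ with $\dot x(s)=\int f\,d\mu_s$. In the monotone regime, $\mu_s$ is invariant.*

*Proof:* Put $z^k(s)=z_n$ for $s_n\le s_{n_k}+s<s_{n+1}$. By (3), its first component satisfies

$$x^k(s)=x^k(0)+\int_0^sf(z^k(\sigma))\,d\sigma+o(1)$$

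locally uniformly. By compactness, pass to a subsequence along which the sets converge, $x^k\to x$ locally uniformly, and the measures $ds\,\delta_{z^k(s)}$ converge vaguely to $ds\,\mu_s$. The limit measure is carried by $\Gamma$. Passing to the limit in the display gives the formula for $\dot x$.

The sections are nonempty because $\alpha_n\to0$, and they are forward invariant by (6). Suppose that $\Gamma_s$ were the union of two disjoint nonempty compact sets. Iterates whose shifted slow times tend to $s$ would approach both sets. Since $z_{n+1}-z_n\to0$, intermediate iterates would produce a point of $\Gamma_s$ outside both. Hence $\Gamma_s$ is connected.

In the monotone regime, fix a smooth $\chi$ and an interval $[a,b]$. Divide the indices with $s_n-s_{n_k}\in[a,b]$ into blocks of fast length between 1 and 2, and discard a remainder of slow length $o(1)$. On a block from $n$ to $n'$, (6) gives

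$$\sum_{i=n}^{n'-1}\beta_{i+1}(\nabla_y\chi\cdot g)(z_i)=\chi(z_{n'})-\chi(z_n)+o(1).$$

Multiply by $\alpha_{n'}/\beta_{n'}$ and sum over the blocks. These weights are nonincreasing, tend to zero, and have sum at most $b-a$. The right side therefore tends to zero, by summation by parts. On the left, replacing $(\alpha_{n'}/\beta_{n'})\beta_{i+1}$ by $\alpha_{i+1}$ costs at most a constant times the total decrease of the ratio, which is $o(1)$. Thus

$$\int_a^b\!\int\nabla_y\chi\cdot g\,d\mu_s\,ds=0.$$

Taking rational $a,b$ and a countable family of functions $\chi$ that is $C^1$-dense on bounded sets proves invariance for almost every $s$. ∎

**Lemma 3:** *The set $Z$ is a countable union of compact sets $Z_i$. For each $i$ there is a nondecreasing $\omega:(0,\infty)\to(0,1]$, with $\omega(0+)=0$, such that all $z=(x,y)$ and $z'=(x',y')$ in $Z_i$ satisfy*

$$\begin{aligned}&|W(z')-W(z)-\nabla_xW(z)\cdot(x'-x)|\\&\qquad\le\omega(\|z'-z\|)\|x'-x\|+\omega(\|y'-y\|)\|y'-y\|^q,\end{aligned}\tag{7}$$

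*where $\omega(0)=0$.*

*Proof:* A *chart* is a $C^1$ map $(x,\eta)\mapsto(x,Y(x,\eta))$ on a compact box in $R^p\times R^m$, $0\le m\le q$, such that $m$ of the coordinates of $Y(x,\eta)$ are those of $\eta$.

We first prove the following claim for all $q,k\ge0$. Let $\Phi$ be a vector-valued $C^k$ map on an open subset of $R^{p+q}$. Its zero set is then a countable union of sets $A$, each lying in the image of a chart within the domain of $\Phi$, such that

$$\|\Phi(x,Y(x,\eta'))\|\le\omega(\|\eta'-\eta\|)\|\eta'-\eta\|^k\tag{8}$$

whenever $(x,Y(x,\eta))\in A$ and $(x,\eta')$ is in the box. Here $\omega$ is a modulus of continuity depending on $A$.

The claim is trivial for $q=0$, and it follows from uniform continuity on boxes for $k=0$. Proceed by induction on $q+k$, splitting the zero set into two parts.

- On the part where $\nabla_y\Phi=0$, apply the case $(q,k-1)$ to $\nabla_y\Phi$. Integration along the segment from $\eta$ to $\eta'$ gives (8).
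- Near any other zero, the implicit function theorem places the zero set in a $C^k$ graph $y_j=\vartheta(x,\hat y)$, where $\hat y$ denotes the other $q-1$ coordinates. Apply the case $(q-1,k)$ to the restriction of $\Phi$ to this graph, and compose the charts with the graph map. Countably many such neighbourhoods suffice.

This proves the claim. By continuity, the sets $A$ may be replaced by their compact closures.

Now take $\Phi=\nabla_yW$ and $k=q-1$, and put $\tilde W(x,\eta)=W(x,Y(x,\eta))$. Let $z,z'\in A$ have coordinates $(x,\eta)$ and $(x',\eta')$, so that $\|\eta'-\eta\|\le\|y'-y\|$. One more integration bounds $|\tilde W(x,\eta')-\tilde W(x,\eta)|$ by the last term of (7), after enlarging $\omega$.

Since $\nabla_yW(z)=0$, we have $\nabla_x\tilde W(x,\eta)=\nabla_xW(z)$. Uniform continuity of $\nabla_x\tilde W$ then bounds

$$|\tilde W(x',\eta')-\tilde W(x,\eta')-\nabla_xW(z)\cdot(x'-x)|$$

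by the first term on the right of (7). Finally, intersect the sets with $K$ and cut them into compact pieces small enough that $\omega\le1$ on their diameters. ∎

The next lemma is the chain rule. It requires no regularity of the fast state as a function of slow time.

**Lemma 4:** *In the setting of Lemma 2, let $w(s)=\min_{\Gamma_s}W$. Then $w$ is right-continuous and $w(s-)=\max_{\Gamma_s}W$. For almost every $s$, the section $\Gamma_s$ lies in a cell. For all $a<b$,*

$$w(b)-w(a)\le\int_a^bD(\mu_s)\,ds.\tag{9}$$

*Proof:* *Step 1: Jumps.* Put $\bar w(s)=\max_{\Gamma_s}W$. Since $\Gamma$ is closed, $w$ is lower semicontinuous and $\bar w$ is upper semicontinuous. Lemma 1 and a diagonal argument give

$$\limsup_{\sigma\downarrow s}\bar w(\sigma)\le w(s),\qquad\liminf_{\sigma\uparrow s}w(\sigma)\ge\bar w(s).$$

Hence both functions have right limit $w(s)$ and left limit $\bar w(s)$. In particular, $w=\bar w$ outside a countable set.

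If $w(s)=\bar w(s)$, then A3 and the forward invariance of $\Gamma_s$ force $\Gamma_s\subset Z$. Being connected, $\Gamma_s$ then lies in a cell. Such times are dense, so every section meets $Z$. Thus the closed sets $T_i=\{s:\Gamma_s\cap Z_i\ne\emptyset\}$ cover $R$.

For $0<r<1$, cover the $y$-projection of $K$ by $O(r^{-q})$ closed cubes $Q$ of diameter $r$. Let $T_{i,Q}$ be the closed set of times $s$ for which $\Gamma_s\cap Z_i$ contains a point with $y\in Q$.

*Step 2: A one-sided Lipschitz bound.* Put

$$\hat w(s)=w(s)-\ell s,\qquad \ell=(1+\max_K\|\nabla_xW\|)\operatorname{Lip}(x).$$

We show that $\hat w$ is nonincreasing. By (7) and Step 1,

$$\hat w(\sigma')\le\hat w(\sigma-)+\omega(r)r^q\qquad\text{for }\sigma\le\sigma'\text{ in }T_{i,Q}.\tag{10}$$

Let $P$ be the closed set of times having no neighbourhood on which $\hat w$ is nonincreasing. Then $\hat w$ is nonincreasing on every interval disjoint from $P$. Suppose that $P\ne\emptyset$. Baire's theorem gives an index $i$ and an open interval $I$ with $\emptyset\ne P\cap I\subset T_i$.

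Fix $a<b$ in $I$. We move from $a$ to $b$ in rounds. From the current time $\sigma_0<b$, use right-continuity to choose $\sigma_1\in(\sigma_0,b)$ with

$$\hat w(\sigma_1-)\le\hat w(\sigma_0)+\omega(r)r^q.$$

If $P\cap[\sigma_1,b]=\emptyset$, then $\hat w(b)\le\hat w(\sigma_1-)$ and we stop. Otherwise let $\sigma_2=\min(P\cap[\sigma_1,b])$, so that $\hat w(\sigma_2-)\le\hat w(\sigma_1-)$. Choose $Q$ with $\sigma_2\in T_{i,Q}$, and move to $\sigma_3=\max(T_{i,Q}\cap[a,b])$. By (10),

$$\hat w(\sigma_3)\le\hat w(\sigma_0)+2\omega(r)r^q.$$

No cube is used twice, so $b$ is reached in $O(r^{-q})$ rounds. Hence $\hat w(b)\le\hat w(a)+O(\omega(r))$. Letting $r\to0$ shows that $\hat w$ is nonincreasing on $I$, which contradicts $P\cap I\ne\emptyset$.

Thus $P=\emptyset$. Consequently $w$ is differentiable almost everywhere, and $w(b)-w(a)\le\int_a^bw'$ for all $a<b$.

*Step 3: The derivative.* Fix $i$ and a bounded time interval. Put

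$$\rho(r)=\omega(r)^{1/2}r^q,\qquad\kappa(r)=\omega(r)^{1/4}.$$

Call $s$ *$r$-exceptional* if, for some $Q$, it belongs to $T_{i,Q}$ but no point of $T_{i,Q}$ is at a distance in $[\rho(r),\kappa(r)]$ from it.

For a fixed $Q$, such times within an interval of length $\kappa(r)$ form a set of diameter at most $\rho(r)$. The $r$-exceptional times therefore have outer measure

$$O\big(r^{-q}\rho(r)/\kappa(r)\big)=O\big(\omega(r)^{1/4}\big).$$

For each $i$, choose $r_j\to0$ with $\sum_j\omega(r_j)^{1/4}<\infty$. By the Borel–Cantelli lemma, almost every $s$ is, for every $i$, $r_j$-exceptional for only finitely many $j$.

Take such an $s$ at which $w$ and $x$ are differentiable, and take any $z=(x(s),y)\in\Gamma_s$. By Step 1, $W(z)=w(s)$ and $z\in Z_i$ for some $i$. For large $j$ there are times $\sigma_j$ and points $\zeta_j\in\Gamma_{\sigma_j}\cap Z_i$ such that

$$\rho(r_j)\le|\sigma_j-s|\le\kappa(r_j)$$

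and the $y$-component of $\zeta_j$ is within $r_j$ of $y$. Since $\omega(r_j)r_j^q=o(\rho(r_j))$, (7) gives

$$\frac{W(\zeta_j)-w(s)}{\sigma_j-s}\to\nabla_xW(z)\cdot\dot x(s).$$

On the other hand, $w(\sigma_j)\le W(\zeta_j)\le w(\sigma_j-)$, so the same quotient tends to $w'(s)$. Thus $w'(s)=\nabla_xW(z)\cdot\dot x(s)$ for every $z\in\Gamma_s$. Integration against $\mu_s$ gives $w'(s)=D(\mu_s)$, and (9) follows from Step 2. ∎

*Proof of Theorem 1:* The set $E_*$ is compact. Indeed, let points of $E_*$ converge to $z$. Along a subsequence, their cells converge in the Hausdorff metric to a connected subset of the cell of $z$, and the associated measures converge weakly. Admissibility and the inequality $D\ge0$ pass to the limit.

Let $I=(\liminf W(z_n),\limsup W(z_n))$. We first show that

$$I\subset W(E_*).\tag{11}$$

Otherwise $I$ contains an interval $[c,c']$, with $c<c'$, disjoint from $W(E_*)$. There are indices $n_k<m_k$, with $n_k\to\infty$, such that

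$$W(z_{n_k})\le c,\qquad W(z_{m_k})\ge c',\qquad c<W(z_j)<c'\quad(n_k<j<m_k).$$

By Lemma 1, $s_{m_k}-s_{n_k}\ge\sigma$ for some $\sigma>0$ and all large $k$. Apply Lemma 2 along $n_k$. Then $w(0)\le c$, while $W(\Gamma_s)\subset[c,c']$ for $0<s<\sigma$. These sections avoid $E_*$, so $D(\mu_s)<0$ almost everywhere on $(0,\sigma)$. Now (9) gives $w(s)<c$ there, a contradiction. This proves (11), and with it the assertion about $W(z_n)$.

Suppose next that $L\not\subset E_*$. We show that $W(L\setminus E_*)$ contains a nondegenerate interval.

If $L$ has a point outside $Z$, a short piece of its fast orbit supplies the interval, by A3. Otherwise $L\subset Z$. Choose $z_{n_k}\to z\in L\setminus E_*$ and apply Lemma 2. Each section lies in a cell, on which $W$ is constant by the Morse–Sard theorem. Hence $w$ is continuous. The section $\Gamma_0$ lies in the cell of $z$, so it avoids $E_*$. By compactness, so does $\Gamma_s$ for all $s$ near 0. By (9), $w$ is strictly decreasing near 0, which supplies the interval.

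The interior of this interval lies in $I$. By (11), it lies in $W(E_*)\cap W(K\setminus E_*)$, contrary to A4. ∎

## Appendix II: Proof of Theorem 2

By changing $f,g$ outside the 2-neighbourhood of $K$, assume that they are bounded by $M\ge1$ and $M$-Lipschitz. Let $K_\delta$ be the open $\delta$-neighbourhood of $K$.

A *$\delta$-cycle at $(x,y)$* is a Lipschitz curve $\gamma$ in $R^q$, of some period $\tau>0$, such that

$$\gamma(0)=y,\qquad(x,\gamma(t))\in K_\delta\ \text{ for all }t,\qquad\operatorname*{ess\,sup}_t\|\dot\gamma(t)-g(x,\gamma(t))\|<\delta.$$

Its *drift* is $\tau^{-1}\int_0^\tau f(x,\gamma(t))\,dt$.

For $z\in K_\delta$, define a set $V_\delta(z)$ of velocities as follows.

- In the monotone regime, it consists of the vectors $(0,b)$ with $\|b-g(z)\|<\delta$, and the vectors $(h,0)$ with $h$ at distance less than $\delta$ from the drift of some $\delta$-cycle at $z$.
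- In the general regime, it consists of the vectors $(\lambda h,b)$ with $0<\lambda<\delta$, $\|h-f(z)\|<\delta$ and $\|b-g(z)\|<\delta$.

Put $V_\delta(z)=\emptyset$ outside $K_\delta$. The Lipschitz bounds and translation of cycles give

$$V_\delta(z)\subset V_{\delta+M\|z'-z\|}(z').\tag{12}$$

Since the defining inequalities are strict, the set $\{z:e\in V_\delta(z)\}$ is open for each $e$.

A *$\delta$-path* is a finite, possibly empty, concatenation of segments $z+te$, $0\le t\le T$, with $e\in V_\delta(z+te)$ throughout. Every sufficiently small translate of a $\delta$-path is a $\delta$-path.

Let $\mathcal W_\delta$ be the set of smooth functions $U$, bounded together with each of their derivatives, such that $\nabla U(z)\cdot e\le0$ for all $z$ and all $e\in V_\delta(z)$. Define the compact set

$$\mathcal R=\{z\in K:\nabla U(z)=0\text{ for all }\delta>0\text{ and }U\in\mathcal W_\delta\}.$$

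**Lemma 5:** *There is $W\in C^\infty$ satisfying A3, A4 and $E_*\subset\mathcal R$.*

*Proof:* Choose countably many $U_i\in\mathcal W_{\delta_i}$ such that the open sets $\{\nabla U_i\ne0\}$ cover $K\setminus\mathcal R$. Put $W=\sum_ic_iU_i$, with $c_i>0$ so small that the series converges uniformly with every derivative.

In both regimes, letting $\lambda\downarrow0$ in the general one,

$$\nabla_yU_i(z)\cdot b\le0\qquad\text{for }z\in K_{\delta_i},\ \|b-g(z)\|<\delta_i.\tag{13}$$

Thus $\nabla_yU_i\cdot g\le-\delta_i\|\nabla_yU_i\|$ on $K$. This proves A3 and shows that every $\nabla_yU_i$ vanishes on $Z$.

Let $z\in Z$ and $\|b-g(z)\|<\delta_i$. By (13), the function $\nabla_yU_i\cdot b$ has a local maximum at $z$. These vectors $b$ span $R^q$, so $\nabla_x\nabla_yU_i(z)=0$. Every point of a cell is therefore critical, as a function of $y$, for each coordinate of $\nabla_xU_i$. By the Morse–Sard theorem, $\nabla_xU_i$ has a constant value $d_i$ on the cell.

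We claim that every admissible $\mu$ on the cell satisfies

$$d_i\cdot\int f\,d\mu\le-\delta_i\|d_i\|.\tag{14}$$

In the general regime, the definition of $V_{\delta_i}$ gives $d_i\cdot f\le-\delta_i\|d_i\|$ at every point of the cell, and (14) follows.

In the monotone regime, apply Birkhoff's ergodic theorem and Poincaré's recurrence theorem. For $\mu$-almost every $z$, the orbit stays in the cell, the time averages of $f$ converge to a limit $f^*(z)$, and $\varphi_{\tau_k}(z)\to z$ for some $\tau_k\to\infty$. Also, $\int f^*d\mu=\int f\,d\mu$. For large $k$, the closed curves

$$\varphi_t(z)+\frac t{\tau_k}\big(z-\varphi_{\tau_k}(z)\big),\qquad0\le t\le\tau_k,$$

define $\delta_i$-cycles at $z$ whose drifts tend to $f^*(z)$. Hence $d_i\cdot f^*(z)\le-\delta_i\|d_i\|$, and integration gives (14).

It follows that $D(\mu)\le-\sum_ic_i\delta_i\|d_i\|$. On a cell in $E_*$, all the $d_i$ therefore vanish, so $E_*\subset\mathcal R$. Finally, $\nabla W=0$ on $\mathcal R$. Thus $W(E_*)$ is a null set, and A4 holds. ∎

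**Lemma 6:** *Let $\zeta\in\mathcal R$, $\delta>0$ and $r=\delta/(8M)$. For any nonempty open subsets $B,B'$ of the open ball of radius $r$ about $\zeta$, there is a $\delta$-path from $B$ to $B'$.*

*Proof:* Let $O$ be the set of endpoints of $\delta$-paths starting in $B$. It is open and contains $B$. Suppose that it misses $B'$.

Take a nonnegative mollifier $\chi$ of radius less than $r$, so narrow that $\chi*1_O$ equals 1 somewhere in $B$ and 0 somewhere in $B'$. Its gradient is nonzero at some point $\zeta'$ of the ball. Put

$$U(z)=-(\chi*1_O)(z+\zeta'-\zeta).$$

Let $e\in V_{\delta/2}(z)$. By (12), $e\in V_\delta(z')$ whenever $\|z'-z\|\le4r$. Hence $1_O(z'+te)\ge1_O(z')$ for $\|z'-z\|\le2r$ and all small $t\ge0$. It follows that $U(z+te)\le U(z)$. Thus $U\in\mathcal W_{\delta/2}$ and $\nabla U(\zeta)\ne0$, contrary to $\zeta\in\mathcal R$. ∎

**Lemma 7:** *Let $\Lambda$ be a connected component of $\mathcal R$. With step sizes as in part (i) or (ii) of Theorem 2, there is a run whose limit set contains $\Lambda$ and lies in $K$.*

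*Proof:* *Step 1: A tour of $\Lambda$.* Fix $\zeta\in\Lambda$ and $0<\delta\le1$. Put $r=\delta/(8M)$ and $\sigma=r/(4(M+1))$.

Since $\Lambda$ is compact and connected, there is a finite sequence of its points that is $\delta$-dense in $\Lambda$, begins and ends at $\zeta$, and has consecutive distances less than $r$. Append a point obtained by shifting the $x$-component of $\zeta$ by a distance $r/2$, and then $\zeta$ again.

By Lemma 6, consecutive points are joined by $\delta$-paths, up to arbitrarily small errors at the endpoints. Fill these gaps by jumps of total length at most $\delta\sigma$. Call the result a *tour*.

Assign to a segment of duration $T$ the slow duration $0$, $T$ or $\lambda T$, according as its velocity is $(0,b)$, $(h,0)$ or $(\lambda h,b)$. One of the paths moves $x$ by at least $r/4$, and always $\|h\|\le M+1$. The tour therefore has slow duration at least $\sigma$.

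*Step 2: Following the tour.* We prescribe the iterates, and (1), (2) then define the noise. Each jump takes one iteration, with $\alpha_j=\delta\beta_j$ in the general regime. Consider a segment of duration $T$ that starts at $z=(x,y)$ at index $n$. Below, $o(1)$ refers to $n\to\infty$ with the tour fixed.

If the velocity is $e=(0,b)$ or $e=(\lambda h,b)$, put

$$z_j=z+\min(t_j-t_n,T)\,e$$

until $t_j-t_n\ge T$. In the general regime, choose $\alpha_j=\lambda\beta_j$. The noise is bounded, and $\|v_j\|<\delta$ except at the last step. In the general regime the same holds for $u_j$. In the monotone regime the segment takes slow time $o(1)$, so it contributes $o(1)$ to the sums of $\alpha_ju_j$.

If the velocity is $(h,0)$, first subdivide the segment. By compactness, we can arrange that on each piece a single curve $\gamma$, of period $\tau$, is a $\delta$-cycle at every point, with drift within $\delta$ of $h$. On such a piece put

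$$x_j=x+\min(s_j-s_n,T)\,h,\qquad y_j=\gamma\big(\min(t_j-t_n,N\tau)\big),$$

until $t_j-t_n\ge N\tau$. Here $N\tau$ is the first multiple of $\tau$ not less than the fast time needed to reach $s_j-s_n\ge T$. Again the noise is bounded, and $\|v_j\|\le\delta+o(1)$ except at the last step.

Consider the indices of one full period during which $x_j$ is moving. Over this period $x_j$ changes by $o(1)$ and $u_j=h-f(z_{j-1})$. A Riemann sum therefore gives

$$\Big\|\sum\beta_ju_j\Big\|\le(\delta+o(1))\sum\beta_j.$$

Multiply by the smallest value of $\alpha_j/\beta_j$ in the period. This gives $\|\sum\alpha_ju_j\|\le(\delta+o(1))\sum\alpha_j$, up to a constant times the decrease of the ratio over the period. These decreases sum to $o(1)$. Incomplete periods and the final period contribute $o(1)$.

A tour has finitely many segments and jumps. Hence, if it starts at a sufficiently large index, all indices $m<m'$ within it satisfy

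$$\Big\|\sum_{j=m+1}^{m'}\alpha_ju_j\Big\|\le2\delta(s_{m'}-s_m+\sigma),\qquad\Big\|\sum_{j=m+1}^{m'}\beta_jv_j\Big\|\le2\delta(t_{m'}-t_m+\sigma).\tag{15}$$

The iterates stay in $K_\delta$ and pass within $\delta$ of every point of $\Lambda$.

*Step 3: Concatenation.* For large indices, a tour lasts at least $\sigma$ on both clocks. If it is repeated, a window of length one on either clock meets at most $2+1/\sigma$ repetitions. By (15), the corresponding noise sums are at most $8\delta$.

Keep $z_n=\zeta$ until the index is large enough for the tour with $\delta=1$. At stage $k$, repeat the tour with $\delta=1/k$ until slow time at least one has elapsed and the index is large enough for the next tour. A late window of length one meets at most two stages. Thus (3) holds for $T=1$, and hence for every $T$.

In the general regime, $\alpha_j/\beta_j\le1/k$ during stage $k$ and $\sum_j\alpha_j=\infty$, so A1 holds. The limit set lies in $K$ and contains $\Lambda$. ∎

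*Proof of Theorem 2:* Take $W$ from Lemma 5. Let $\Lambda$ be a connected component of $\mathcal R$, and let $L$ be the limit set of the run from Lemma 7. Theorem 1 gives

$$\Lambda\subset L\subset E_*\subset\mathcal R.$$

Since $L$ is connected, $L=\Lambda$. As this holds for every component, $E_*=\mathcal R$, and the theorem follows. ∎
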